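# SEPARABLE LAGRANGIANS AND THE NUMBER OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an optimization problem consists of $N$ blocks linked by $m$ additive constraints, the ordinary Lagrangian splits into $N$ independent terms, but without convexity it may have no saddle point. The augmented Lagrangian repairs this with one extra dual variable, but no longer splits. This paper asks how many dual variables it takes to have both properties. The Lagrangians admitted are concave in the dual variables. They add to the objective a separable function of the blocks' constraint values, chosen without knowledge of the objective.

For equality constraints, exactly $(N-1)m(m+3)/2$ dual variables are needed to get a local saddle point at every solution that satisfies the standard second-order sufficient condition and is strictly complementary in the blocks' own polyhedral constraints. With inequality constraints the number lies between this and $(N-1)m(m+5)/2+1$. Without the strict complementarity no finite number suffices. Nor does any finite number close the global duality gap. For a normalized class of equality-constrained problems with semiconcave block value functions, the best worst-case gap with $k$ dual variables is of order $N(N/k)^{2/m}$ once $k/N$ is large, with constants depending only on $m$.

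**Key words.** Lagrange multipliers, modified Lagrangians, decomposition, saddle points, second-order conditions, duality gaps, nonlinear prices.

**AMS subject classifications.** 90C26, 90C46, 49M27, 49N15

**1. Separable problems.** Many large problems of optimization describe agents who would have nothing to do with each other if they didn't draw on the same resources. Agent $j$ chooses $x_j$ from a closed set $X_j\subset\mathbb R^{n_j}$, incurs a cost $f_{0j}(x_j)$, and contributes $F_j(x_j)\in\mathbb R^m$ to the resource balance. In terms of the cone $U=\mathbb R^s_-\times\{0\}^{m-s}$, which stands for $s$ inequalities and $m-s$ equations, the problem is to

$$(\mathcal P)\qquad\begin{aligned}&\text{minimize } f_0(x)=\sum_{j=1}^N f_{0j}(x_j)\ \text{ over } x\in X=X_1\times\cdots\times X_N\\ &\text{such that } F(x)=\sum_{j=1}^N F_j(x_j)\in U.\end{aligned}$$

Throughout, $N\ge2$, $m\ge1$, and

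$$\nu=N-1,\qquad d=m(m+3)/2.$$

Thus $d$ is the number of monomials of degree one or two in $m$ variables.

The Lagrangian $L(x,y)=f_0(x)+\langle y,F(x)\rangle$ suits this structure well. Once prices $y$ are announced, the agents can minimize independently, and their results add up to a lower bound on the optimal value that is concave in $y$. Without convexity, however, the best such bound may fall short, even when $x$ is confined to a small neighborhood of a well behaved solution. The minimization of $2x_1^2-x_2^2$ subject to $x_1+x_2=0$ is an example.

Rockafellar's survey [1, §6] frames the remedy in terms of games. One may change the Lagrangian and the space of multipliers in any way that leaves $(\mathcal P)$ as the problem of the minimizing player. The choice developed there, following [2], is the augmented Lagrangian, which for $s=0$ is $L(x,y)+(\eta/2)|F(x)|^2$. It is concave in its $m+1$ dual variables. It has no duality gap for feasible problems with bounded $X$, and it has a local saddle point under the second-order sufficient condition [1, Proposition 7.1, Theorems 6.4 and 7.4]. Its chief drawback, singled out at the end of [1, §7], is that separability is lost.

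Is the loss an accident of this formula? If another game keeps the agents apart, what takes the place of the single extra variable $\eta$?

We'll answer this for Lagrangians that are concave in the dual variables and add to $f_0$ a separable function of the vectors $F_j(x_j)$, fixed independently of $f_0$. They are defined in §2. For the local theory the data are $\mathcal C^2$ and the sets $X_j$ are polyhedral. In §3 we construct, for $s=0$, such a Lagrangian with $\nu d$ dual variables that has a local saddle point at every second-order solution strictly complementary in $X$. A variant with $\nu(d+m)+1$ variables handles inequalities. The main result, prepared in §4 and proved in §5, is that no Lagrangian of this kind can manage with fewer than $\nu d$, however nonlinear or irregular it may be. In §6 we show that no finite number is enough when strict complementarity is dropped. The global duality gap is taken up in §7, where matching upper and lower estimates are obtained for a class of equality-constrained problems with semiconcave block value functions.

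**2. Pricing schemes.** Let $E=(\mathbb R^m)^N$ be the space of allocations $u=(u_1,\dots,u_N)$, and write

$$\Sigma u=u_1+\cdots+u_N,\qquad \Pi=\{\,u\in E\mid \Sigma u=0\,\}.$$

A function $\varphi$ on $E$ is *separable* if $\varphi(u)=\sum_j\varphi_j(u_j)$. Its terms $\varphi_j$ are determined up to additive constants, which will never matter.

DEFINITION 2.1. A *scheme with $k$ multipliers* consists of a convex set $Z\subset\mathbb R^k$ and a function $\Theta:E\times Z\to\mathbb R$ such that

(a) $\Theta(u,z)=\sum_j\theta_j(u_j,z)$ is separable in $u$ for each $z$;

(b) $\Theta(u,z)$ is concave in $z$ for each $u$;

(c) $\sup_{z\in Z}\Theta(u,z)$ equals $0$ when $\Sigma u\in U$, and $\infty$ otherwise.

The associated Lagrangian is

$$L_\Theta(x,z)=f_0(x)+\Theta\big(F_1(x_1),\dots,F_N(x_N),z\big).$$

We think of $\theta_j(\cdot,z)$ as a price schedule quoted to agent $j$. Property (a) lets the minimization in $x$ decompose. Property (b) makes the dual problem one of concave maximization. It also gives the count its meaning, since otherwise any finite number of multipliers could be encoded in one. Property (c) says that $(\mathcal P)$ is the problem of the minimizing player. No continuity in $u$ is assumed.

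The ordinary Lagrangian comes from a scheme with $k=m$. The augmented Lagrangian has properties (b) and (c), but not (a). Appending separable redundant constraints on the vectors $F_j(x_j)$, and giving them multipliers too, produces schemes that are linear in $z$.

Nonlinear price functions are an old idea; see Gould [3] and Tind and Wolsey [4]. Moallemi and Van Roy [5] use incentives that vary with the activity and the consumption level in resource allocation. Our concern is with the size of the family from which such functions must be drawn.

Until §7 we suppose that the sets $X_j$ are polyhedral and that $f_{0j}$ and $F_j$ are $\mathcal C^2$. Let $\bar x$ be feasible, and let $\bar y$ satisfy the first-order conditions $\bar y\in N_U(F(\bar x))$ and $-\nabla_xL(\bar x,\bar y)\in N_X(\bar x)$. From the tangent cones to $X$ and $U$ form the critical cones

$$K=\{\,w\in T_X(\bar x)\mid\langle\nabla_xL(\bar x,\bar y),w\rangle=0\,\},\qquad C=\{\,v\in T_U(F(\bar x))\mid\langle\bar y,v\rangle=0\,\}.$$

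Each block makes a nonnegative contribution to the inner product defining $K$, so $K=K_1\times\cdots\times K_N$.

DEFINITION 2.2. The point $\bar x$ is a *second-order solution* if, for some such $\bar y$,

$$\langle w,\nabla^2_{xx}L(\bar x,\bar y)w\rangle>0\ \text{ for all nonzero } w\in K \text{ with } \nabla F(\bar x)w\in C.\tag{2.1}$$

It is *strictly complementary in $X$* if, for the same $\bar y$, the cone $K$ is a subspace.

Condition (2.1) is the hypothesis under which the augmented Lagrangian has a local saddle point [1, Theorem 7.4(b)]. Strict complementarity in $X$ is automatic when $\bar x$ is interior to $X$. It asks nothing of the linking inequalities, and no constraint qualification is involved.

DEFINITION 2.3. A scheme has a *local saddle point* at a feasible point $\bar x$ if there are $\bar z\in Z$ and a neighborhood $V$ of $\bar x$ such that

$$L_\Theta(x,\bar z)\ge L_\Theta(\bar x,\bar z)\ge L_\Theta(\bar x,z)\ \text{ for all } x\in X\cap V,\ z\in Z.$$

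It is *tight* at $\bar x$ if, for some neighborhood $V$,

$$\sup_{z\in Z}\ \inf_{x\in X\cap V}L_\Theta(x,z)=f_0(\bar x).$$

By property (c), a local saddle point implies tightness, and tightness implies local optimality. Our constructions will furnish saddle points, while our lower bounds will assume only tightness.

The constructions all choose the first $\nu$ schedules freely and let the last one balance the accounts.

PROPOSITION 2.4. *Let $Z$ be convex, and let $\theta_j(\cdot,z)$ depend linearly on $z$ for $j<N$. Suppose that*

$$\theta_N(u_N,z)=-\sup\Big\{\sum_{j<N}\theta_j(v_j,z)\ \Big|\ v_1+\cdots+v_\nu+u_N\in U\Big\}\tag{2.2}$$

*is always finite. Then $\Theta=\sum_j\theta_j$ has properties* (a) *and* (b)*, and $\Theta(u,z)\le0$ when $\Sigma u\in U$. Furthermore:*

(i) *If $\hat\Theta$ is a separable function that is nonpositive where $\Sigma u\in U$, and its first $\nu$ terms agree with the $\theta_j(\cdot,z)$ up to constants, then $\hat\Theta\le\Theta(\cdot,z)$.*

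(ii) *Property* (c) *holds if there is an exponent $r>0$ such that, for all $a_1,\dots,a_\nu\in\mathbb R^m$ and $\eta>0$, some $z\in Z$ gives $\theta_j(\cdot,z)=-\eta|\cdot-a_j|^r+\text{const}$ for every $j<N$.*

*Proof.* Formula (2.2) expresses $\theta_N$ as an infimum of linear functions of $z$, so it's concave in $z$. It also makes $\theta_N$ the largest last term for which the sum is nonpositive where $\Sigma u\in U$. Constants added to the first $\nu$ terms cancel from $\Theta$. This proves everything through (i). In (ii), the choice $a_j=u_j$ gives

$$\Theta(u,z)=\eta\min\Big\{\sum_{j<N}|v_j-u_j|^r\ \Big|\ v_1+\cdots+v_\nu+u_N\in U\Big\}.$$

This vanishes if $\Sigma u\in U$, and otherwise tends to $\infty$ with $\eta$. □

**3. Saddle points that decompose.** For $s=0$ we define the *quadratic scheme* by

$$\theta_j(u_j,z)=\langle y_j,u_j\rangle+\tfrac12\langle u_j,A_ju_j\rangle\quad\text{for } j<N,\tag{3.1}$$

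with $\theta_N$ given by (2.2). The multiplier $z$ consists of the vectors $y_j$ and the symmetric matrices $A_j$, so $k=\nu d$. The set $Z$ is the open convex cone on which

$$\sum_{j<N}\langle v_j,A_jv_j\rangle<0\ \text{ whenever } (v_1,\dots,v_\nu)\ne0,\ \ v_1+\cdots+v_\nu=0.\tag{3.2}$$

The supremum in (2.2) is then that of a strictly concave quadratic function on an affine set. Hence $\theta_N$ is finite, and is itself quadratic in $u_N$. Proposition 2.4(ii) applies with $r=2$. When $N=2$, condition (3.2) is vacuous and

$$L_\Theta(x,z)=L(x,y_1)+\tfrac12\langle F_1(x_1),A_1F_1(x_1)\rangle-\tfrac12\langle F_2(x_2),A_1F_2(x_2)\rangle.$$

In effect the matrix multiplier transfers curvature from one agent to the other.

For arbitrary $s$ we define the *quartic scheme* by adding to (3.1) the terms

$$\langle y_j',u_j\rangle|u_j|^2-\eta|u_j|^4$$

and again using (2.2). The variable $\eta$ is common to all $j<N$, and $\eta>0$ is the only restriction on $z$. Thus $k=\nu(d+m)+1$. The first $\nu$ schedules are bounded above, so $\theta_N$ is finite. Up to constants they include every quadratic polynomial minus $\eta|u_j-a_j|^4$, so Proposition 2.4(ii) applies with $r=4$.

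THEOREM 3.1. *Let $\bar x$ be a second-order solution to $(\mathcal P)$ that is strictly complementary in $X$. Then the quartic scheme has a local saddle point at $\bar x$. If $s=0$, so does the quadratic scheme.*

*Proof.* Let $\bar u_j=F_j(\bar x_j)$ and $B_j=\nabla F_j(\bar x_j)$, and let $H_j$ be the Hessian of $f_{0j}+\langle\bar y,F_j\rangle$ at $\bar x_j$. For $r$ large enough we have

$$\sum_{j=1}^N\Big[\langle w_j,H_jw_j\rangle-\frac1r|w_j|^2+r|B_jw_j-v_j|^2\Big]>0\tag{3.3}$$

for all nonzero pairs $(w,v)\in K\times E$ with $\Sigma v\in C$. Otherwise, violating pairs of length one would have a cluster point $(w,v)$ as $r\to\infty$. It would satisfy $v_j=B_jw_j$ for all $j$ and $\sum_j\langle w_j,H_jw_j\rangle\le0$. Then $w\neq0$, contrary to (2.1).

Fix such an $r$. By taking $v=0$ and only one $w_j$ nonzero, we see that the $j$th bracket in (3.3) is a strictly convex quadratic function of $w_j$ on the subspace $K_j$. Its minimum over $K_j$ is therefore attained, and is a quadratic form $\langle v_j,M_jv_j\rangle$ on $\mathbb R^m$ with $M_j$ symmetric. We get

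$$\sum_j\langle v_j,M_jv_j\rangle>0\ \text{ when } v\ne0,\ \Sigma v\in C,\tag{3.4}$$

$$\big\langle w_j,(H_j-B_j^TM_jB_j)w_j\big\rangle\ge|w_j|^2/r\ \text{ when } w_j\in K_j.\tag{3.5}$$

The first inequality comes from (3.3), and the second from putting $v_j=B_jw_j$ in the definition of $M_j$. For all $j\le N$ define

$$\hat\theta_j(u_j)=\langle\bar y,v_j\rangle-\tfrac12\langle v_j,M_jv_j\rangle-\eta|v_j|^4,\quad\text{where } v_j=u_j-\bar u_j,$$

and let $\hat\Theta$ be their sum.

We claim that, for suitable $\eta$, $\hat\Theta(u)\le0$ whenever $\Sigma u\in U$. If $s=0$ this holds with $\eta=0$ by (3.4). In general $v$ lies in the cone where $\Sigma v\in T_U(F(\bar x))$. On this cone the linear function $l(v)=-\langle\bar y,\Sigma v\rangle$ is nonnegative. By (3.4) and compactness, it has a positive lower bound on the unit vectors of the cone at which $Q(v)=\frac12\sum_j\langle v_j,M_jv_j\rangle$ is nonpositive. Hence there are $\delta,\mu>0$ such that, on the cone, $l+Q\ge0$ for $|v|\le\delta$, and $l+Q\ge-\mu|v|^2$ throughout. Since $\sum_j|v_j|^4\ge|v|^4/N$, the value $\eta=N\mu/\delta^2$ establishes the claim.

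The function $f_{0j}+\hat\theta_j\circ F_j$ has at $\bar x_j$ the value $f_{0j}(\bar x_j)$, the gradient $\nabla_{x_j}L(\bar x,\bar y)$, and the Hessian $H_j-B_j^TM_jB_j$. By (3.5) it satisfies the second-order sufficient condition for a local minimum over the polyhedral set $X_j$ [1, Theorem 7.5].

Finally, let $\bar z$ be the multiplier whose first $\nu$ schedules are the $\hat\theta_j$, up to constants. In the quadratic case, (3.2) follows from (3.4) with $v_N=0$. Proposition 2.4(i) yields $\Theta(\cdot,\bar z)\ge\hat\Theta$. Thus, for all $x\in X$ near $\bar x$ and all $z\in Z$,

$$L_\Theta(x,\bar z)\ge\sum_j\big[f_{0j}(x_j)+\hat\theta_j(F_j(x_j))\big]\ge f_0(\bar x)\ge L_\Theta(\bar x,z).$$

This is the saddle point property. □

The ingredients of this construction are familiar. Multipliers for redundant quadratic constraints go back to Shor [6], and the compactness argument for (3.3) is the usual one in augmented Lagrangian theory.

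A different way of recovering separability has been pursued by Stephanopoulos and Westerberg [7], Bertsekas [8], Tanikawa and Mukai [9], and Rockafellar [10]. Those methods linearize cross terms, or add proximal terms, around a current estimate of the solution. The estimate has to be updated along with the multipliers, and the subproblem values aren't in general lower bounds. In a scheme, every $z\in Z$ gives a lower bound on the minimum in $(\mathcal P)$ over the set where the subproblems are solved.

**4. An exchange inequality.** We turn to the question of whether a cleverer scheme could do with less. Fix any scheme with $k$ multipliers. The basic observation is that one multiplier can't serve two problems whose block costs differ too much.

PROPOSITION 4.1. *Let $S=S_1\times\cdots\times S_N\subset E$. Let $\varphi$ and $\psi$ be separable, and suppose for some $z\in Z$ that $\varphi+\Theta(\cdot,z)$ and $\psi+\Theta(\cdot,z)$ are both nonnegative on $S$. Then for all $u,v\in S\cap\Pi$ and every index set $J$,*

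$$\sum_{j\in J}\big[(\varphi_j-\psi_j)(v_j)-(\varphi_j-\psi_j)(u_j)\big]\le\varphi(v)+\psi(u).\tag{4.1}$$

*Proof.* Let $u'$ agree with $u$ in the blocks belonging to $J$ and with $v$ in the others. Let $v'$ be formed the opposite way. Both lie in $S$. By separability and property (c),

$$\Theta(u',z)+\Theta(v',z)=\Theta(u,z)+\Theta(v,z)\le0.$$

Therefore $\varphi(u')+\psi(v')\ge0$. When written out by blocks, this is (4.1). □

The exchange of blocks is the "rectangle" argument of the theory of message spaces and communication; see Mount and Reiter [11] and Nisan and Segal [12]. We'll combine it with concavity in $z$, which forces multipliers to be shared when the dimension is low.

Say that a separable function $\varphi$ is *supported* on a set $S\subset E$ if

$$\sup_{z\in Z}\ \inf_{u\in S}\big[\varphi(u)+\Theta(u,z)\big]\ge0.$$

This property passes to subsets of $S$, and to uniform limits of functions on $S$. By the *oscillation* of a function on a set we mean its supremum minus its infimum.

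PROPOSITION 4.2. *Let $\varphi^0,\dots,\varphi^q$ be supported on a product set $S$. Let $\Gamma\subset S\cap\Pi$ and $\gamma>0$ be such that every $\varphi^a\le\gamma$ on $\Gamma$. Suppose that for each $\lambda\in\mathbb R^{q+1}$ with*

$$\sum_a\lambda_a=0,\qquad\sum_a|\lambda_a|=2,\tag{4.2}$$

*there is a block $j$ for which $u\mapsto\sum_a\lambda_a\varphi^a_j(u_j)$ has oscillation greater than $3\gamma$ on $\Gamma$. Then $k\ge q$.*

*Proof.* Choose $z^a\in Z$ with $\varphi^a+\gamma/2+\Theta(\cdot,z^a)\ge0$ on $S$. If $k<q$, these points are affinely dependent, so $\sum_a\lambda_az^a=0$ for some $\lambda$ satisfying (4.2). The positive and negative parts $\lambda^+$ and $\lambda^-$ are probability vectors, and they give the same point $z=\sum_a\lambda^+_az^a=\sum_a\lambda_a^-z^a$ of $Z$. By concavity, Proposition 4.1 applies at this $z$ to

$$\varphi=\gamma/2+\sum_a\lambda_a^+\varphi^a,\qquad\psi=\gamma/2+\sum_a\lambda^-_a\varphi^a.$$

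With $J=\{j\}$ it bounds each of the oscillations in question by $3\gamma$, a contradiction. □

Tightness provides no control over the size of the neighborhood $V$, which may vary with the problem. A category argument gets around this.

PROPOSITION 4.3. *Let $T$ be a nonempty open subset of a Euclidean space, and let $c:T\to E$ be continuous. Consider finitely many families $\{\varphi_\tau\}_{\tau\in T}$ of separable functions, each continuous in $(\tau,u)$. Suppose every $\varphi_\tau$ is supported on some neighborhood of $c(\tau)$. Then there are $\tau_0\in T$ and a product neighborhood $S$ of $c(\tau_0)$ on which all the functions $\varphi_\tau$ with $\tau$ near $\tau_0$ are supported.*

*Proof.* Write $S(\tau,\delta)=\{\,u\mid |u_j-c_j(\tau)|\le\delta\text{ for all }j\,\}$. Let $T_l$ consist of the $\tau$ for which the member of each family is supported on $S(\tau,2/l)$. The sets $T_1,T_2,\dots$ cover $T$, so by Baire's theorem some $T_l$ is dense in a nonempty open set $O\subset T$. Take $\tau_0\in O$ and $S=S(\tau_0,1/l)$. Shrink $O$ around $\tau_0$ so that $S\subset S(\tau,2/l)$ for all $\tau\in O$. The conclusion then holds for $\tau\in T_l\cap O$. It extends to all $\tau\in O$ by uniform convergence on the compact set $S$. □

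**5. The count of multipliers.** The hardest problems for a scheme are those in which one concave block uses up nearly all the curvature of the others. To describe them, associate with $u\in E$ the vector $w=-u_N/\nu$. For functions $b=(b_1,\dots,b_\nu)$ on $\mathbb R^m$ let

$$\Phi_b(u)=\sum_{j<N}\Big[\tfrac12|u_j|^2+b_j(u_j)-\tfrac12|w|^2-b_j(w)\Big].\tag{5.1}$$

This is separable, because $w$ depends only on $u_N$. On $\Pi$ the vector $w$ is the average of $u_1,\dots,u_\nu$, and therefore

$$\Phi_b(u)=\sum_{j<N}\Big[\tfrac12|u_j-w|^2+b_j(u_j)-b_j(w)\Big]\quad\text{for } u\in\Pi.\tag{5.2}$$

In particular $\Phi_b$ vanishes at all the points $\Delta(w)=(w,\dots,w,-\nu w)$.

THEOREM 5.1. *Suppose a scheme is tight at every second-order solution of every problem $(\mathcal P)$ in which $X_j=\mathbb R^m$, $F_j(x_j)=x_j$, and the costs $f_{0j}$ are quadratic. Then $k\ge\nu d$.*

*Proof.* Let $e$ range over the $d$ monomials of degree one or two. No nontrivial combination of them is constant on the unit ball. Hence there is $\kappa>0$ such that the oscillation of $\sum_e\lambda_ee$ on that ball is always at least $\kappa\sum_e|\lambda_e|$. Fix $\rho$ with

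$$0<\rho<\min\{1/4,\ \kappa/(18\nu)\}.$$

We'll apply Proposition 4.2 to a function $\varphi^0$ and to $\nu d$ functions $\varphi^a$ indexed by the pairs $a=(j,e)$ with $j<N$.

First define the quadratic form $Q^0=\Phi_0+5\rho^2|w|^2$. For $a=(j,e)$ with $e$ of degree two, define $Q^a=\Phi_b+5\rho^2|w|^2$, where $b_j=\rho e$ and the other components of $b$ vanish. All these forms are positive definite on $\Pi$. Indeed, with $r=u_j-w$ we have $|e(u_j)-e(w)|\le2|w||r|+|r|^2$, so

$$\tfrac12|r|^2+\rho\big[e(u_j)-e(w)\big]+5\rho^2|w|^2\ge\big(\tfrac12|r|-2\rho|w|\big)^2+\rho^2|w|^2,$$

while the remaining terms in (5.2) are $\frac12|u_i-w|^2$.

For any of these finitely many forms $Q$ and any $\tau=(c,y)\in\Pi\times(0,\infty)^m$, let

$$\varphi_{Q,\tau}(u)=Q(u-c)-\langle y,\Sigma u\rangle.$$

In the problem of minimizing this function subject to $\Sigma u\in U$, the point $c$ has objective value $0$ and multiplier vector $y$. The cone $C$ is $\{0\}$, since $y$ is positive, so $c$ is a second-order solution. By hypothesis, $\varphi_{Q,\tau}$ is supported on a neighborhood of $c$.

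Take $\tau_0=(c^0,y^0)$ and $S$ from Proposition 4.3. Translation by $c^0\in\Pi$ carries schemes into schemes, so we may assume $c^0=0$. Choose $t>0$ small enough that

$$\Gamma=\{\,\Delta(w)\mid|w|\le t\,\}\subset S$$

and that the parameters $\tau$ used below are close enough to $\tau_0$ for Proposition 4.3.

Let $\varphi^0=\varphi_{Q^0,\tau_0}$, and let $\varphi^a=\varphi_{Q^a,\tau_0}$ when $e$ has degree two. When $a=(j,e)$ with $e=\langle g,\cdot\rangle$ for a coordinate vector $g$, let $\varphi^a=\varphi_{Q^0,(c,y)}$, where

$$y=y^0-\frac{t\rho}\nu g,\qquad c_j=\frac{t\rho}\nu g-t\rho g,\qquad c_N=0,\qquad c_i=\frac{t\rho}\nu g\ \text{ for the other } i.$$

Here $c\in\Pi$ and $\sum_i|c_i|^2\le t^2\rho^2$.

All these functions are supported on $S$. Expanding their terms shows that, for $a=(j,e)$ of either degree and for $i<N$,

$$\varphi^a_i(u_i)-\varphi^0_i(u_i)=\text{const}+\begin{cases}\rho t^2e(u_i/t)&\text{if } i=j,\\0&\text{if } i\ne j.\end{cases}\tag{5.3}$$

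By (5.2), their values at $\Delta(w)$ equal $5\rho^2|w|^2$, plus $\frac12\sum_i|c_i|^2$ in the case of degree one. They are therefore bounded above on $\Gamma$ by $\gamma=6\rho^2t^2$.

Now let $\lambda$ satisfy (4.2). Then $\sum_{a\ne0}|\lambda_a|\ge1$, so some $j<N$ has $\sum_e|\lambda_{(j,e)}|\ge1/\nu$. By (5.3),

$$\sum_a\lambda_a\varphi^a_j(w)=\text{const}+\rho t^2\sum_e\lambda_{(j,e)}e(w/t).$$

The oscillation of this function for $|w|\le t$ is at least $\kappa\rho t^2/\nu$, which exceeds $18\rho^2t^2=3\gamma$. Proposition 4.2 gives $k\ge\nu d$. □

COROLLARY 5.2. *For given $N$, $m$ and $s$, let $k^*$ be the least number of multipliers in a scheme having a local saddle point at every second-order solution that is strictly complementary in $X$. Then*

$$k^*=(N-1)\frac{m(m+3)}2\quad\text{if } s=0,$$

$$(N-1)\frac{m(m+3)}2\le k^*\le(N-1)\frac{m(m+5)}2+1\quad\text{if } s>0.$$

*The same statements hold with tightness in place of local saddle points.*

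*Proof.* The problems in Theorem 5.1 have $K=E$, which is a subspace. Combine that theorem with Theorem 3.1. □

The problems used for the lower bound all have the same constraints. It wouldn't help, therefore, to let the scheme be designed with full knowledge of $X$ and $F$. The bound also rules out any scheme whose number of multipliers stays fixed as agents are added. Each new agent requires $d$ more.

We have not determined $k^*$ exactly when $s>0$. The value $\nu d$ is attained if slack variables may be added to the last block and attention is limited to solutions at which every active linking inequality has a positive multiplier. The reformulated problem then meets the assumptions of Theorem 3.1 with $s=0$.

**6. Without strict complementarity.** The saddle point theorem for the augmented Lagrangian covers every second-order solution, for every polyhedral $X$. That degree of generality is out of reach for separable Lagrangians. A bound that is active with zero multiplier can make the second derivative of an agent's minimal cost jump, and the jump can occur anywhere.

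THEOREM 6.1. *For every scheme, whatever its finite number of multipliers, there is a problem $(\mathcal P)$ with quadratic costs, linear mappings $F_j$ and polyhedral sets $X_j$ that has a second-order solution at which the scheme isn't tight.*

*Proof.* It's enough to treat $N=2$ and $m=1$. In the general case we can give all other blocks the data $X_j=\{0\}$, $f_{0j}=0$, $F_j=0$, let all other constraint functions vanish, and restrict $\Theta$ accordingly.

Suppose a scheme with $k$ multipliers is always tight, and let $q=k+1$. Write $\alpha_+=\max\{\alpha,0\}$. The functions $\sigma\mapsto(\sigma-a)_+^2$ for $a=0,\dots,q$, together with the constant function, are linearly independent on $[0,q+1]$. So there is $\kappa>0$ such that $\sum_a\lambda_a(\sigma-a)_+^2$ has oscillation at least $\kappa$ on this interval whenever (4.2) holds. Fix $\varepsilon>0$ with $5\varepsilon(q+1)^2<\kappa$.

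Let $x_j=(u_j,\xi_j)\in\mathbb R\times\mathbb R_+$ and $F_j(x_j)=u_j$. For $\tau\in\mathbb R$ put $\alpha=u_1-\tau$ and $\beta=-u_2-\tau$, and take

$$f_0(x)=\big[(\alpha+\xi_1)^2+\varepsilon\alpha^2-u_1\big]+\big[\xi_2^2-2\xi_2\beta-u_2\big].$$

At the point $\bar x$ where $\alpha=\beta=\xi_1=\xi_2=0$, we have $f_0(\bar x)=0$ and $\nabla_xL(\bar x,1)=0$. Condition (2.1) asks that

$$(\alpha+\xi_1)^2+\varepsilon\alpha^2+\xi_2^2-2\xi_2\alpha>0$$

for nonzero $(\alpha,\xi_1,\xi_2)$ with $\xi_1,\xi_2\ge0$. This holds, since the expression is at least $\varepsilon\alpha^2$ when $\alpha<0$, and at least $\xi_1^2+\varepsilon\alpha^2+(\xi_2-\alpha)^2$ when $\alpha\ge0$. The scheme is therefore tight at $\bar x$. On substituting $\xi_1=(-\alpha)_+$ and $\xi_2=\beta_+$, we find that

$$\varphi_\tau(u)=\big[\alpha_+^2+\varepsilon\alpha^2-u_1\big]+\big[-\beta_+^2-u_2\big]$$

is supported on a neighborhood of $c(\tau)=(\tau,-\tau)$.

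Take $\tau_0$ and $S$ from Proposition 4.3. For small $t>0$, the functions $\varphi^a=\varphi_{\tau_0+at}$, $a=0,\dots,q$, are supported on $S$, and $S$ contains

$$\Gamma=\{\,c(\tau_0+t\sigma)\mid0\le\sigma\le q+1\,\}.$$

On $\Gamma$ we have $\varphi^a=\varepsilon t^2(\sigma-a)^2\le\gamma$, where $\gamma=\varepsilon t^2(q+1)^2$. For $\lambda$ as in (4.2), the combination of first-block terms on $\Gamma$ is

$$t^2\sum_a\lambda_a(\sigma-a)_+^2+\varepsilon t^2\sum_a\lambda_a(\sigma-a)^2.$$

Its oscillation is at least $\kappa t^2-2\gamma>3\gamma$. Proposition 4.2 gives $k\ge k+1$, which is impossible. □

**7. The global duality gap.** From now on $s=0$, and we drop the assumptions of polyhedrality and smoothness. The *gap* of a scheme for a problem $(\mathcal P)$ is

$$\inf(\mathcal P)-\sup_{z\in Z}\ \inf_{x\in X}L_\Theta(x,z).$$

It depends on the problem only through the block value functions

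$$p_j(u_j)=\inf\{\,f_{0j}(x_j)\mid x_j\in X_j,\ F_j(x_j)=u_j\,\}.$$

A worst-case estimate requires some normalization. Let $\mathcal K$ be the class of problems in which every $p_j$ is finite on $\mathbb R^m$ and

$$\begin{cases}p_j-|\cdot|^2\text{ is concave for every } j,\\ p_j(0)\le1\ \text{ and }\ p_j\ge2|\cdot|-3\ \text{ for } j<N,\\ p_N\text{ is Lipschitz continuous with constant } 1.\end{cases}\tag{7.1}$$

The first $\nu$ blocks can be pictured as firms. The last is an outside market that trades any amount, at marginal prices that are bounded but depend on the volume. The first condition in (7.1) is one of semiconcavity. It holds whenever $p_j$ is an infimum of $\mathcal C^2$ functions with Hessians at most $2I$, so discrete internal decisions are allowed.

For problems in $\mathcal K$ the optimal value is finite, and perturbing the constraints changes it with Lipschitz constant $1$. The augmented Lagrangian with $y=0$ consequently gives a bound within $1/(2\eta)$ of that value, and so has no gap.

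THEOREM 7.1. *There is a constant $c_m>0$, depending only on $m$, such that every scheme with $k$ multipliers has a gap of at least*

$$c_m\,\nu\min\big\{1,(\nu/k)^{2/m}\big\}$$

*for some problem in $\mathcal K$ with $X=E$, $F_j(x_j)=x_j$, and $\mathcal C^\infty$ costs. The same bound is reached by one of these problems after $X$ is replaced by the box $[-N,N]^{mN}$.*

*Proof.* The argument is the same for both choices of $X$. Let $q=\lceil(2k/\nu)^{1/m}\rceil$ and $h=1/(4q\sqrt m)$. The ball of radius $1/4$ around the origin of $\mathbb R^m$ contains $q^m$ disjoint open balls of radius $h$. Call their centers $w^i$.

Fix a $\mathcal C^\infty$ function $\beta$ supported in the open unit ball, with $0\le\beta\le\beta(0)=1$. Let $A\ge1$ bound the norms of its gradient and Hessian, and set $\rho=1/(4A^2)$. Let $M=\nu q^m$, so that $M\ge2k$. For $\sigma=(\sigma_{ji})\in[-1,1]^M$ define

$$b^\sigma_j(w)=\rho h^2\sum_i\sigma_{ji}\,\beta\big((w-w^i)/h\big)\quad\text{for } j<N.$$

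Fix also a convex $\mathcal C^\infty$ function $\psi$ with $|\nabla\psi|\le1$ and $\psi(w)\le\frac12|w|^2$, equality holding for $|w|\le\frac12$. In the notation of (5.1), our objective functions will be

$$\varphi^\sigma(u)=\Phi_{b^\sigma}(u)+\nu\big[\tfrac12|w|^2-\psi(w)\big].$$

Their terms are $\frac12|u_j|^2+b_j^\sigma(u_j)$ for $j<N$, and $-\nu\psi(w)-\sum_jb^\sigma_j(w)$ for the last block. They satisfy (7.1), because $b_j^\sigma$ vanishes outside the ball of radius $1/4$, and its value, gradient and Hessian are bounded by $1/4$.

The function $\varphi^\sigma$ is affine in $\sigma$, and it vanishes at $\Delta(w)$ for $|w|\le\frac12$. Since $b_j^\sigma$ has Lipschitz constant $\rho Ah$, formula (5.2) gives

$$\varphi^\sigma\ge-\tfrac12\nu(\rho Ah)^2=-\nu\rho h^2/8\quad\text{on }\Pi.$$

Let $G$ be any number exceeding the gaps of the $2^M$ problems with $\sigma\in\{-1,1\}^M$. (If there is no such number, we're done.) Put $\gamma=G+\nu\rho h^2/8$. For each vertex $\sigma$ of the cube there is then $z(\sigma)\in Z$ with

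$$\varphi^\sigma+\gamma+\Theta(\cdot,z(\sigma))\ge0\quad\text{on } X.\tag{7.2}$$

Extend $z(\cdot)$ to the cube by multilinear interpolation. The interpolation weights form a probability distribution on the vertices with mean $\sigma$. By concavity, (7.2) therefore holds for every $\sigma\in[-1,1]^M$.

Next we map the unit sphere of $\mathbb R^{k+1}$ into the cube. Given a point $(\xi_0,\dots,\xi_k)$ of the sphere, cut $[0,M]$ into consecutive intervals of lengths $M\xi_l^2$. Consider the step function equal to the sign of $\xi_l$ on the $l$th interval. Let $\sigma(\xi)$ consist of its integrals over $[0,1],[1,2],\dots,[M-1,M]$. This mapping is continuous and odd, and all but at most $k$ coordinates of $\sigma(\xi)$ are $\pm1$.

By the Borsuk-Ulam theorem, the continuous mapping $\xi\mapsto z(\sigma(\xi))\in\mathbb R^k$ takes the same value at some pair of antipodal points. We obtain $\sigma$ with $z(\sigma)=z(-\sigma)$ and with at least $M/2$ coordinates equal to $\pm1$. For some $i$, at least $\nu/2$ of the numbers $\sigma_{ji}$ are then $\pm1$. After replacing $\sigma$ by $-\sigma$ if necessary, the set $J=\{\,j\mid\sigma_{ji}=1\,\}$ has at least $\nu/4$ elements.

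Apply Proposition 4.1 to $\varphi^\sigma+\gamma$ and $\varphi^{-\sigma}+\gamma$, with $v=\Delta(w^i)$ and with $u=\Delta(w)$ for some $|w|=\frac12$. It yields $2\rho h^2|J|\le2\gamma$. Hence $G\ge\nu\rho h^2/8$, and the choice of $h$ gives the stated bound. □

The use of the Borsuk-Ulam theorem is borrowed from the theory of $n$-widths [13], and the mapping of the sphere is that of Hobby and Rice [14]. The closest forerunner of Theorem 7.1 is in economics. Calsamiglia [15] showed that, in the presence of increasing returns, no suitably regular decentralized mechanism with a finite-dimensional message space can guarantee optimality. That result is qualitative, and it concerns mechanisms that need not come from a concave dual problem.

To match the lower bound we can't simply interpolate the functions $p_j$ on a grid. They may have kinks, where interpolation with mesh $h$ makes errors of order $h$ instead of $h^2$. But a schedule need only fit between a semiconvex function and a semiconcave one. The next fact is a pointwise form of Ilmanen's insertion lemma [16], and we include a short proof.

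PROPOSITION 7.2. *Let $f\le p$ be finite functions on $\mathbb R^m$, with $f+|\cdot|^2$ convex and $p-|\cdot|^2$ concave. For each $c\in\mathbb R^m$ there is an affine function $\ell$ such that*

$$f(w)-32|w-c|^2\le\ell(w)\le p(w)+32|w-c|^2\quad\text{for all } w.$$

*Proof.* We may take $c=0$. Choose $a$ and $b$ with

$$p(w)\le p(0)+\langle a,w\rangle+|w|^2,\qquad f(w)\ge f(0)+\langle b,w\rangle-|w|^2,$$

and write $p(0)-f(0)=2R^2$ with $R\ge0$. The convex function $g(w)=f(w)+|w|^2-f(0)-\langle b,w\rangle$ vanishes at $0$ and satisfies

$$0\le g(w)\le2R^2+\langle a-b,w\rangle+2|w|^2.$$

Nonnegativity of the right side implies $|a-b|\le4R$, so $g(w)\le2(R+|w|)^2$. For $|w|\ge R$ this gives $g(w)\le8|w|^2$. For $|w|\le R$, convexity gives $g(w)\le8R|w|$. With $\ell(w)=\frac12[f(0)+p(0)]+\frac12\langle a+b,w\rangle$ we then have

$$f(w)-\ell(w)=g(w)-|w|^2-R^2+\tfrac12\langle b-a,w\rangle\le-R^2+10R|w|+7|w|^2\le32|w|^2.$$

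The other inequality follows on replacing $(f,p)$ by $(-p,-f)$. □

THEOREM 7.3. *There is a constant $C_m$, depending only on $m$, such that for every $k\ge C_m\nu$ some scheme with at most $k$ multipliers has a gap of at most*

$$C_m\,\nu\,(\nu/k)^{2/m}$$

*for all problems in $\mathcal K$.*

*Proof.* Let $0<h\le1$ and $\omega(w)=2|w|-3$. Cover the closed ball of radius $4$ by $O(h^{-m})$ open balls of radius $h$, with centers $c$. Take a smooth partition of unity on $\mathbb R^m$ consisting of functions $\chi_c$ supported in these balls and a function $\chi_\infty$ supported where $|w|>4$. For $j<N$ let $\theta_j=-r_j$, where

$$r_j=\tau\chi_\infty\omega+\sum_c\chi_c\ell_{jc},\qquad\tau\ge0,\quad\ell_{jc}\text{ affine}.\tag{7.3}$$

The $r_j$ are bounded below, so (2.2) defines a finite $\theta_N$. Add to the resulting $\Theta$ the ordinary term $\langle y,\Sigma u\rangle$, with $y\in\mathbb R^m$. Proposition 2.4 gives properties (a) and (b) of a scheme, along with $\Theta\le0$ on $\Pi$. Property (c) follows by letting all parameters except $y$ vanish.

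The number of multipliers is at most $C'\nu h^{-m}$, where $C'$ depends only on $m$. We'll show that the gap is at most $64\nu h^2$. The choice $h=(C'\nu/k)^{1/m}$ will then finish the proof.

Fix a problem in $\mathcal K$, and take $y=0$, $\tau=1$ and $\gamma=32h^2$. We choose $r_1,\dots,r_\nu$ in turn so that the values

$$\mu_j=\inf_{u\in\Pi}\Big[\sum_{i\le j}r_i(u_i)+\sum_{i>j}p_i(u_i)\Big],$$

starting from $\mu_0=\inf(\mathcal P)$, satisfy

$$r_j\le p_j+\gamma,\qquad\mu_j\ge\mu_{j-1}-\gamma.\tag{7.4}$$

At step $j$, let $e(w)$ be the infimum of $\sum_{i<j}r_i(u_i)+\sum_{i>j}p_i(u_i)$ over all $u\in\Pi$ with $u_j=w$. Then $\mu_{j-1}=\inf(p_j+e)$, so $e$ is finite. Eliminating $u_N$ exhibits $e$ as an infimum of functions of the form $w\mapsto p_N(a-w)+\text{const}$. Hence $e$ has Lipschitz constant $1$, and $e-|\cdot|^2$ is concave. The function

$$f=\max\{\mu_{j-1}-e,\ \omega\}$$

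therefore has $f+|\cdot|^2$ convex and $f\le p_j$. It coincides with $\omega$ for $|w|\ge4$, because there

$$\mu_{j-1}-e(w)\le p_j(0)+|w|\le1+|w|\le\omega(w).$$

Choose $\ell_{jc}$ by applying Proposition 7.2 to $f$ and $p_j$ at $c$. Each function being blended in (7.3) lies between $f-\gamma$ and $p_j+\gamma$ on the support of its weight. Thus $f-\gamma\le r_j\le p_j+\gamma$ everywhere. Since $\mu_j=\inf(r_j+e)$, we have (7.4).

For the multiplier $z$ obtained in this way, formula (2.2) gives $\inf(p_N+\theta_N)=\mu_\nu$. Consequently

$$\inf_{x\in X}L_\Theta(x,z)=\sum_{j<N}\inf(p_j-r_j)+\mu_\nu\ge\inf(\mathcal P)-2\nu\gamma.\qquad\square$$

Together, Theorems 7.1 and 7.3 say that on $\mathcal K$ a small gap of $\varepsilon$ per block takes on the order of $\varepsilon^{-m/2}$ multipliers per block, uniformly in $N$. They measure the dimension of the dual problem only. We make no claim about the work of solving the block problems or evaluating (2.2).

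There is no conflict with the Shapley-Folkman estimates of Aubin and Ekeland [17] for the ordinary Lagrangian, which are independent of $N$. Those bound the gap by the nonconvexity of individual blocks, and the last block in our examples has nonconvexity at least of order $N$.

Particular decomposable duals have been analyzed for other kinds of linkage. Fix and Agarwal [18] and Bauermeister, Laude, Möllenhoff, Moeller and Cremers [19] use finite-dimensional spaces of dual functions in graphical models. The latter authors prove a rate of convergence for piecewise polynomials when the labels are scalar. Nie, Qu, Tang and Zhang [20] characterize the tightness of sparse moment relaxations through polynomial transfers between blocks. Cifuentes, Dey and Xu [21] obtain both decomposition and a zero gap for tree-structured problems with binary linking variables, using a possibly exponential number of multipliers. Theorem 7.1 shows that for continuous additive linking no finite scheme achieves this for all objectives, even with two blocks, one constraint, smooth costs and bounded $X$.

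## REFERENCES

[1] R. T. Rockafellar, *Lagrange multipliers and optimality,* SIAM Rev., 35 (1993), pp. 183–238.

[2] R. T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming,* SIAM J. Control, 12 (1974), pp. 268–285.

[3] F. J. Gould, *Extensions of Lagrange multipliers in nonlinear programming,* SIAM J. Appl. Math., 17 (1969), pp. 1280–1297.

[4] J. Tind and L. A. Wolsey, *An elementary survey of general duality theory in mathematical programming,* Math. Programming, 21 (1981), pp. 241–261.

[5] C. C. Moallemi and B. Van Roy, *Resource allocation via message passing,* INFORMS J. Comput., 23 (2011), pp. 205–219.

[6] N. Z. Shor, *Quadratic optimization problems,* Soviet J. Comput. Systems Sci., 25 (1987), pp. 1–11.

[7] G. Stephanopoulos and A. W. Westerberg, *The use of Hestenes' method of multipliers to resolve dual gaps in engineering system optimization,* J. Optim. Theory Appl., 15 (1975), pp. 285–309.

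[8] D. P. Bertsekas, *Convexification procedures and decomposition methods for nonconvex optimization problems,* J. Optim. Theory Appl., 29 (1979), pp. 169–197.

[9] A. Tanikawa and H. Mukai, *A new technique for nonconvex primal-dual decomposition of a large-scale separable optimization problem,* IEEE Trans. Automat. Control, 30 (1985), pp. 133–143.

[10] R. T. Rockafellar, *Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity,* Set-Valued Var. Anal., 27 (2019), pp. 863–893.

[11] K. Mount and S. Reiter, *The informational size of message spaces,* J. Econom. Theory, 8 (1974), pp. 161–192.

[12] N. Nisan and I. Segal, *The communication requirements of efficient allocations and supporting prices,* J. Econom. Theory, 129 (2006), pp. 192–224.

[13] A. Pinkus, *n-Widths in Approximation Theory,* Springer-Verlag, 1985.

[14] C. R. Hobby and J. R. Rice, *A moment problem in $L_1$ approximation,* Proc. Amer. Math. Soc., 16 (1965), pp. 665–670.

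[15] X. Calsamiglia, *Decentralized resource allocation and increasing returns,* J. Econom. Theory, 14 (1977), pp. 263–283.

[16] T. Ilmanen, *The level-set flow on a manifold,* Proc. Sympos. Pure Math., 54, Part 1, Amer. Math. Soc., 1993, pp. 193–204.

[17] J.-P. Aubin and I. Ekeland, *Estimates of the duality gap in nonconvex optimization,* Math. Oper. Res., 1 (1976), pp. 225–245.

[18] A. Fix and S. Agarwal, *Duality and the continuous graphical model,* Computer Vision – ECCV 2014, Springer, 2014.

[19] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, and D. Cremers, *Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields,* arXiv:2107.06028.

[20] J. Nie, Z. Qu, X. Tang, and L. Zhang, *A characterization for tightness of the sparse Moment-SOS hierarchy,* arXiv:2406.06882.

[21] D. Cifuentes, S. S. Dey, and J. Xu, *Lagrangian dual for integer optimization with zero duality gap that admits decomposition,* arXiv:2411.12085.
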